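\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newenvironment{proof}[1][Proof]{\noindent\textit{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{The Maximum Bias of Weighted Likelihood Estimators Based on Statistical Data Depths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far outliers can move a weighted likelihood estimator whose weights compare the sample and the model half-space depth. This estimator is known to combine full efficiency with a finite sample breakdown point of $50\%$. We show that in the multivariate normal model its maximum bias nevertheless grows as a power of the sample size $n$. A fraction $\eps<1/2$ of outliers can force every root of the location and scatter equations to have a variance of at least $n^{2\eps/\alpha-o(1)}$, where $\alpha$ is the exponent in the depth residual. For the equations on which the breakdown result is based, this exponent is exact. The matching upper bound comes from a general inequality, which controls the bias by the geometric mean of the depths of the outliers. We then show that inflating the depth regions by any fixed amount removes the problem. The resulting estimator is affine equivariant and fully efficient, and its bias is bounded uniformly in $n$ at every contamination level below $50\%$.
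\end{abstract}

\section{Introduction}

Weighted Likelihood Estimating Equations (WLEEs) reduce the contribution of the observations that disagree with the model. The disagreement has been measured through densities \citep{markatou1998}, distribution functions \citep{biswas2015} and Mahalanobis distances \citep{greco2019}. \citet{agostinelli2018} suggested measuring it through a data depth, and \citet{abbk2025} developed the theory of this proposal. They obtain an affine equivariant estimator that is asymptotically efficient and has finite sample breakdown point $1/2$.

The breakdown argument rests on the fact that every observation has sample depth at least $1/n$, because it counts itself. This protection weakens as $n$ grows, and the breakdown point does not record how quickly. Our main goal is to answer the following question: \emph{how far can a fixed fraction of outliers move the estimator in a large sample?}

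In one dimension the bias is bounded. In two or more dimensions it is polynomial in $n$, even if the best root of the equations is always selected, and it stays bounded only when the number of outliers is $O(n/\log n)$. The cause is that any number of points in convex position can all have depth $1/n$. We isolate the property of a depth that rules this out, and show that a small modification of the half-space depth has it for every distribution.

That a high breakdown point can coexist with poor resistance was pointed out by \citet{oldford1983}, using an estimator built for that purpose. Finite sample maximum bias is studied for convex M-estimators by \citet{ke2026}. The breakdown of half-space depth trimming, and of outlier rejection by Mahalanobis distances, is treated by \citet{donoho1992}. The use of geometrically growing scales against the latter kind of rule is due to \citet{dunagan2004}, and we combine their idea with convex position. Depth regions are enlarged, in another way and for other purposes, by \citet{nagy2021}. Efficiency and high breakdown can also be reconciled without depths \citep{gervini2003}. We know of no earlier bound, upper or lower, on the maximum bias of depth based WLEEs.

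Section \ref{sec:wlee} recalls the estimating equations and Section \ref{sec:bias} gives their maximum bias. The inflated depth is introduced in Section \ref{sec:inflated}, and Section \ref{sec:asym} studies the corresponding estimator near the model. Section \ref{sec:concl} concludes. Proofs and auxiliary results are in Appendix \ref{sec:proofs}.

\section{Weighted Likelihood Estimating Equations}
\label{sec:wlee}

Let $F_\theta=N_p(\mu,\Sigma)$, where $\theta=(\mu,\Sigma)$ and $\Sigma$ is positive definite. Write $r_\theta(x)=\|\Sigma^{-1/2}(x-\mu)\|$, and let $\lambda^+$ and $\lambda^-$ denote largest and smallest eigenvalues. The half-space depth $d(x;G)$ is the infimum of $G(H)$ over the closed half-spaces $H$ containing $x$. At the model,
\begin{equation}\label{eq:modeldepth}
d(x;F_\theta)=\psi(r_\theta(x)),\qquad \psi=1-\Phi ,
\end{equation}
where $\Phi$ is the standard normal distribution function, with density $\varphi$.

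For a sample $\mathbf z=(z_1,\dots,z_n)$ with empirical distribution $\widehat G_n$, put $d_i=d(z_i;\widehat G_n)$. The Depth Pearson Residuals and their median are
\[
\tau_i=\frac{d_i-d(z_i;F_\theta)}{d(z_i;F_\theta)^\alpha}>-1,\qquad \tau^\ast=\operatorname{median}(\tau_1,\dots,\tau_n).
\]
Following \citet{abbk2025}, we set $W_i=w(\tau_i)$ if $\tau_i<\tau^\ast+\xi$ and $W_i=0$ if $\tau_i>\tau^\ast+\xi$. As usual for discontinuous estimating equations, at the jump we allow any $W_i\in[0,w(\tau_i)]$. This convention can only add roots, so our lower bounds also hold without it. Let $\mathcal A(\theta)$ be the set of these weight vectors $W$. We assume the following throughout.
\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item $0<\alpha<1$ and $\xi>1$.
\item The function $w:[-1,\infty)\to[c,1]$ is continuous, $c>0$, and $1-w(\tau)\le K\tau^2$ for some $K$. \label{ass:w}
\end{enumerate}
Assumption \ref{ass:w} covers the smooth weights of \citet{abbk2025}, with the floor $c$ used in their breakdown analysis, and the piecewise linear weights of their simulations. Note that $W_i=w(\tau_i)$ whenever $\tau_i\le\xi-1$.

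We call $\theta$ a \emph{root} if, for some $W\in\mathcal A(\theta)$,
\begin{equation}\label{eq:wlee}
\sum_{i=1}^nW_i(z_i-\mu)=0,\qquad \frac1N\sum_{i=1}^nW_i(z_i-\mu)(z_i-\mu)^\top=\Sigma .
\end{equation}
Two normalizations occur in \citet{abbk2025}. Their location and scatter equations (14)--(15), for which the breakdown point is derived, have $N=n$. Their weighted score equation (6) leads to $N=\sum_iW_i$. We treat both, and set $b=1$ in the first case and $b=c/2$ in the second, so that $b\le N/n\le1$.

Let $X_1,\dots,X_n$ be i.i.d.\ from $F_{\theta_0}$. By equivariance we take $\theta_0=(0,I)$. A \emph{contaminated sample} has $z_i=X_i$ for $i\notin J$, where $J$ is a set of $m$ indices. Both $J$ and the outliers $z_j$, $j\in J$, are arbitrary. We write $\eps=m/n$ and assume $\eps\le\eps_0$ for a fixed $\eps_0<1/2$. Since there may be several roots, we give the estimator the best one and define
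\[
B_n(\eps)=\sup_{\mathbf z}\ \inf_{\text{roots}}\lambda^+(\Sigma),\qquad
B_n^{\rm loc}(\eps)=\sup_{\mathbf z}\ \inf_{\text{roots}}\|\mu\| .
\]
A lower bound on these quantities applies to every root-finding algorithm and every starting value.

The letter $C$ denotes constants that depend only on $p$, $\eps_0$ and the tuning parameters. A statement holds \emph{with high probability} if it holds on an event, determined by $X_1,\dots,X_n$, whose probability tends to one.

\section{Maximum Bias}
\label{sec:bias}

\subsection{The Exponent of the Bias}

Let $L=\sqrt{(2/\alpha)\log n}$. An observation of depth $1/n$ is not rejected until its Mahalanobis distance is about $L$. An outlier placed just inside this distance multiplies one variance by about $1+L^2/n$, which lets the next outlier be placed a little further out. After $m$ steps the factor is about $e^{\eps L^2}=n^{2\eps/\alpha}$. Our first result shows that no root escapes this process and that, for $N=n$, no contamination gives a larger exponent.

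\begin{theorem}\label{thm:main}
Let $p\ge2$ and $\Gamma=(2\eps/\alpha)\log n$. With high probability, for all $m\le\eps_0n$,
\begin{gather}
\Gamma-C(1+\sqrt\Gamma)\ \le\ \log B_n(\eps)\ \le\ \Gamma/b+C, \label{eq:main1}\\
\Gamma/2-C(\sqrt\Gamma+\log\log n)\ \le\ \log\bigl(1+B_n^{\rm loc}(\eps)\bigr)\ \le\ \Gamma/(2b)+C . \label{eq:main2}
\end{gather}
If $N=\sum_iW_i$ and $w=1$ on $[-1,\eta]$ for some $\eta>0$, then $b$ may be replaced by any given number in $(0,1)$, provided that $\eps_0$ is small enough.
\end{theorem}

Thus, for $N=n$ and a fixed contamination level $0<\eps<1/2$,
\[
B_n(\eps)=n^{2\eps/\alpha+o_p(1)},\qquad B_n^{\rm loc}(\eps)=n^{\eps/\alpha+o_p(1)} .
\]
The exponents do not depend on $p$, $w$ or $\xi$. With $\alpha=1/2$ and $25\%$ of outliers, every root can be made to have a variance of $n^{1-o(1)}$ or more. Under either normalization, $B_n$ is bounded in probability if and only if $m=O(n/\log n)$.

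\begin{remark}[The model depth]
Formula (8) of \citet{abbk2025} has $\psi(r)=\Pr(\chi^2_p>r^2)/2$, whereas the half-space depth \eqref{eq:modeldepth} corresponds to one degree of freedom. The lower bounds in Theorem \ref{thm:main} hold for either choice. Their proofs use only that $\psi$ is decreasing, $\psi\le1/2$, and $\varphi(r+1)\le\psi(r)\le Ce^{-r^2/4}$.
\end{remark}

\subsection{A Bound for General Depths}

The upper bounds are instances of an inequality in which the positions of the outliers enter only through their depths. Set
\[
\mathcal E=\frac1n\sum_{j\in J}\log\frac1{d_j}.
\]

\begin{theorem}\label{thm:upper}
Let $p\ge1$. Compute the residuals from any depth that takes values in $(0,1]$ at the sample points and equals $\psi(r_\theta(x)/\rho)$ at the model, where $\rho\ge1$ is a constant. With high probability, every contaminated sample has a root with
\[
\lambda^+(\Sigma)+\|\mu\|^2\le C\exp\Bigl(\frac{2\rho^2}{\alpha b}\,\mathcal E\Bigr),
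\]
and all its roots satisfy $\lambda^-(\Sigma)\ge1/C$.
\end{theorem}

For the half-space depth $\rho=1$ and $\mathcal E\le\eps\log n$. The bound is finite for each $n$, which confirms the $50\%$ finite sample breakdown point of the best root.

\begin{remark}[Normal outliers]
The simulations of \citet{abbk2025} draw the outliers from a normal law $Q$ and always exhibit a robust root. This agrees with Theorem \ref{thm:upper}. Let $\widehat Q$ be the empirical distribution of the outliers. With probability tending to one as $m\to\infty$, $\sup_x|d(x;\widehat Q)-d(x;Q)|\le m^{-1/4}/2$. Together with $d(z_j;\widehat Q)\ge1/m$, this gives $d_j\ge\eps\, d(z_j;\widehat Q)\ge\eps\, d(z_j;Q)^4$. By the law of large numbers $\mathcal E\le\eps\log(C/\eps)$, and by affine invariance $C$ does not depend on $Q$. Hence no normal contamination can reveal the growth in Theorem \ref{thm:main}.
\end{remark}

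\subsection{Added Outliers and Elliptical Models}

The contamination used for Theorem \ref{thm:main} removes one tail of the sample. Outliers that are merely added, without looking at the data, already eliminate all roots near $\theta_0$.

\begin{theorem}\label{thm:add}
Let $p\ge2$, $\alpha<\beta<1$, and let $m/n$ converge to a limit in $(0,\eps_0)$. There are $\chi>0$ and, for each $n$, non-random points $y_1,\dots,y_m$ with the following property. With high probability, every root for the sample $X_1,\dots,X_{n-m},y_1,\dots,y_m$ has $\lambda^-(\Sigma)<\beta$ or $\lambda^+(\Sigma)\ge n^\chi$.
\end{theorem}

Consider next an elliptical model with density $|\Sigma|^{-1/2}g(r_\theta^2(x))$, where $g$ is positive, non-increasing and differentiable. Put $g^\ast=-2g'/g$ and $K_g=\liminf_{y\to\infty}yg^\ast(y)$. The estimating equations are \eqref{eq:wlee} with the $i$-th term of both sums multiplied by $g^\ast(r_\theta^2(z_i))$.

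\begin{theorem}\label{thm:ell}
Let $p\ge2$, let the $X_i$ follow this model, and let $m/n$ converge to a limit in $(1/K_g,\eps_0)$. For every compact set $\Theta_0$ of parameters, with high probability some contaminated sample has no root in $\Theta_0$.
\end{theorem}

For the $t$ model with $k$ degrees of freedom, $1/K_g=1/(k+p)$. This is the classical upper bound on the breakdown point of the unweighted maximum likelihood estimator \citep{maronna1976}. If boundedness is required uniformly in $n$, half-space depth weights do not lift it.

\section{Inflated Half-space Depth}
\label{sec:inflated}

Theorem \ref{thm:upper} calls for a depth under which few observations can be shallow, whatever the sample. For $0\le\kappa\le1$, define
\[
d_\kappa(x;G)=\sup\bigl\{\min\{d(y;G),d(y';G)\}:\ x=y+\kappa(y-y')\bigr\}.
\]
For $t>0$ the region $D_t=\{x:d(x;G)\ge t\}$ is compact and convex, and
\[
\{x:d_\kappa(x;G)\ge t\}=D_t+\kappa(D_t-D_t),
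\]
where the sums are Minkowski sums. So $d_\kappa$ is affine invariant, has compact convex regions, and satisfies $d=d_0\le d_\kappa\le\max d$. Directly from the definition,
\begin{equation}\label{eq:lip}
\sup_x|d_\kappa(x;G)-d_\kappa(x;G')|\le\sup_H|G(H)-G'(H)| .
\end{equation}
At the normal model the regions $D_t$ are concentric ellipsoids, so
\[
d_\kappa(x;F_\theta)=\psi(r_\theta(x)/\rho),\qquad\rho=1+2\kappa .
\]

For $p\ge2$, the uniform distribution on a sphere puts all its mass at half-space depth zero. Any amount of inflation excludes this behavior.

\begin{theorem}\label{thm:mass}
There is a constant $C_p$, depending only on $p$, such that for every distribution $G$ on $\mathbb R^p$, every $0<\kappa\le1$ and every $t>0$,
\[
G\{x:d_\kappa(x;G)<t\}\le C_p\,\kappa^{-(p-1)/2}\,t .
\]
The order in $\kappa$ cannot be improved. For $p=1$ and $\kappa=0$ the left side is at most $4t$.
\end{theorem}

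\begin{corollary}\label{cor:bounded}
Compute the residuals from $d_\kappa$, where $\kappa>0$, or $\kappa=0$ and $p=1$. Then $\mathcal E\le\eps\log(C/\eps)$ for every sample. With high probability, $B_n(\eps)+B_n^{\rm loc}(\eps)\le C$ for all $m\le\eps_0n$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:mass} with $G=\widehat G_n$, the $i$-th smallest sample depth is at least $i/(Cn)$. Since $m!\ge(m/e)^m$, the bound on $\mathcal E$ follows. Now apply Theorem \ref{thm:upper}.
\end{proof}

\section{Asymptotics}
\label{sec:asym}

We now show that inflation costs no asymptotic efficiency, and we bound the effect of a small contamination. Let $\widehat\theta_{\rm ML}$ be the maximum likelihood estimator computed from the clean sample $X_1,\dots,X_n$. Put $\Delta=\mathcal E+\eps\log(e/\eps)$, with $\Delta=0$ if $m=0$, and $\delta_n=\sqrt{(\log n)/n}$.

\begin{theorem}\label{thm:local}
Compute the residuals from $d_\kappa$, $0\le\kappa\le1$. There are a neighborhood $U$ of $\theta_0$ and constants $\Delta_0>0$ and $\nu>1$ such that, with high probability, the following hold for every contaminated sample with $\Delta\le\Delta_0$.
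\begin{enumerate}
\item There is a root in $U$.
\item Every root $\theta\in U$ satisfies $\|\theta-\widehat\theta_{\rm ML}\|\le C(\Delta+\delta_n^\nu)$.
\end{enumerate}
\end{theorem}

For $\kappa>0$ and small $\eps$, Corollary \ref{cor:bounded} turns this into
\[
\|\theta-\widehat\theta_{\rm ML}\|\le C\eps\log(e/\eps)+o(n^{-1/2}).
\]
Hence the roots in $U$ are asymptotically normal and efficient at the model. They remain so after $o(\sqrt n/\log n)$ arbitrary replacements.

\begin{remark}[Choice of the root]\label{rem:choice}
Let $\kappa>0$, and let $\theta^\circ$ be the minimum covariance determinant estimate based on half of the sample, scaled to be consistent \citep{butler1993}. By parts 2 and 3 of Lemma \ref{lem:clean}, it stays in a fixed compact set under contamination. The set of roots is non-empty and compact, so we may select a root closest to $\theta^\circ$ in Kullback--Leibler divergence. This rule is affine equivariant. The selected root stays in a fixed compact set by Theorem \ref{thm:upper} and Corollary \ref{cor:bounded}. At the model it lies in $U$ with high probability, so it is efficient.
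\end{remark}

\section{Conclusions}
\label{sec:concl}

We have shown that the bias of a depth based WLEE is controlled by the geometric mean of the depths of the outliers. For the half-space depth in dimension at least two, this mean can be $1/n$, and the maximum bias is then a power of $n$. Inflating the depth regions keeps the mean above a multiple of the contamination level. This gives bounded bias below $50\%$ contamination and preserves equivariance and efficiency.

For $N=\sum_iW_i$ we have identified the exponent only up to the factor $2/c$, and exactly to first order in $\eps$ when $w=1$ on $[-1,\eta]$. Our results are for fixed $p$, and the constants have not been optimized. The computation of $d_\kappa$ and the choice of $\kappa$ in finite samples remain to be studied.

\appendix
\section{Proofs}
\label{sec:proofs}

Write $\tilde x=(1,x^\top)^\top$ and $M_X=n^{-1}\sum_i\tilde X_i\tilde X_i^\top$. Matrices carry the operator norm, and $\succeq$ is the positive semidefinite order. We begin with the properties of the clean sample that we need.

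\begin{lemma}\label{lem:clean}
There are $a\in(0,1/4]$ and $R>0$ such that the following hold with high probability.
\begin{enumerate}
\item $\|M_X-I\|\le\delta_n\le1$, and the empirical distribution of the $X_i$ differs from $F_{\theta_0}$ by at most $\delta_n$ on every half-space.
\item More than $(1/2+\eps_0)n$ of the $X_i$ satisfy $\|X_i\|\le R$.
\item $(c/n)\sum_{i\in S}\tilde X_i\tilde X_i^\top\succeq aI$ whenever $|S|\ge(1/2-\eps_0)n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both deviations in part 1 are $O_p(n^{-1/2})$, the second because half-spaces form a VC class \citep[Section 2.6]{vaart1996}. Part 2 is the law of large numbers. For part 3 let $\pi_0=1/2-\eps_0$. Hyperplanes are null sets and the unit sphere is compact, so there is $t>0$ with $\Pr(|u^\top\tilde X_1|\le t)\le\pi_0/4$ for all unit $u\in\mathbb R^{p+1}$. By part 1, for large $n$ each of these slabs contains at most $\pi_0n/2$ observations. So at least $\pi_0n/2$ indices of $S$ lie outside it, and we may take $a=\min\{1/4,ct^2\pi_0/2\}$.
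\end{proof}

In the normal model we work on this event from now on. For $W\in[0,1]^n$ let $\overline W=n^{-1}\sum_iW_i$ and $M(W)=n^{-1}\sum_iW_i\tilde z_i\tilde z_i^\top$. If $M(W)$ is positive definite, \eqref{eq:wlee} has a unique solution $\theta(W)$ for these fixed weights, and it is a smooth function of $M(W)$. Define the compact convex set
\[
\mathcal K_0=\Bigl\{W\in[0,1]^n:\ \overline W\ge c/2,\quad \frac1n\sum_{i\notin J}W_i\tilde z_i\tilde z_i^\top\succeq aI\Bigr\}.
\]

\begin{lemma}\label{lem:basic}
For any depth as in Theorem \ref{thm:upper}, the following hold.
\begin{enumerate}
\item $\mathcal A(\theta)\subseteq\mathcal K_0$ for every $\theta$.
\item If $W\in\mathcal K_0$ and $\theta=\theta(W)$, then $\Sigma\succeq a(I+\mu\mu^\top)$, $\lambda^+(\Sigma)\le(n/N)\lambda^+(M(W))$, and for all $x$,
\begin{gather}
r_\theta(x)\le(1+\|x\|)/\sqrt a, \label{eq:r}\\
\tilde x^\top M(W)^{-1}\tilde x=1/\overline W+(n/N)\,r_\theta^2(x). \label{eq:schur}
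\end{gather}
In particular, this applies to every root.
\item If $\theta$ satisfies \eqref{eq:r}, $W\in\mathcal A(\theta)$ and $W_j>0$, then
\[
r_\theta^2(z_j)\le(2\rho^2/\alpha)\log(1/d_j)+C .
\]
\item Let $\mathcal K\subseteq[0,1]^n$ be non-empty, compact and convex. Suppose that $M(W)$ is positive definite and $\mathcal A(\theta(W))\subseteq\mathcal K$ for all $W\in\mathcal K$. Then $\theta(W)$ is a root for some $W\in\mathcal K$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. At least $n/2$ residuals are at most $\tau^\ast$, and their weights are at least $c$. At least $(1/2-\eps_0)n$ of them have indices outside $J$. Apply part 3 of Lemma \ref{lem:clean}.

2. Since $N\le n$, for every $u\in\mathbb R^p$,
\[
u^\top\Sigma u\ge\frac1n\sum_{i\notin J}W_i(u^\top z_i-u^\top\mu)^2\ge a\{\|u\|^2+(u^\top\mu)^2\}.
\]
Hence $\Sigma\succeq aI$ and $r_\theta^2(0)\le1/a$, which give \eqref{eq:r}. The upper left entry of $M(W)$ is $\overline W$ and its Schur complement is $(N/n)\Sigma$. This gives the eigenvalue bound and, by block inversion, \eqref{eq:schur}.

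3. More than $n/2$ of the $z_i$ have norm at most $R$. By \eqref{eq:r} their residuals are at most $T=\psi((1+R)/\sqrt a)^{-\alpha}$, so $\tau^\ast\le T$. If $W_j>0$, then $\tau_j\le T+\xi$, whence $d_j\le(T+\xi+1)\psi(r_\theta(z_j)/\rho)^\alpha$. Now use $\psi(r)\le e^{-r^2/2}$.

4. The residuals and their median are continuous in $\theta$. So $W\mapsto\mathcal A(\theta(W))$ has a closed graph, and its values are non-empty products of compact intervals. Kakutani's fixed point theorem gives $W\in\mathcal K$ with $W\in\mathcal A(\theta(W))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $W\in\mathcal K_0$ and $W'\in\mathcal A(\theta(W))$. By \eqref{eq:schur} and part 3 of Lemma \ref{lem:basic},
\begin{equation}\label{eq:kept}
W_j'>0\ \Longrightarrow\ \|\tilde z_j\|^2\le\ell_j\,\lambda^+(M(W)),\qquad
\ell_j=\frac{2\rho^2}{\alpha b}\log\frac1{d_j}+C .
\end{equation}
Start with $J'=\emptyset$ and $V=2$. As long as some $j\in J\setminus J'$ has $\|\tilde z_j\|^2\le\ell_jV$, add $j$ to $J'$ and add $\|\tilde z_j\|^2/n$ to $V$. Such a step multiplies $V$ by at most $1+\ell_j/n$. Therefore the final value satisfies
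\[
V\le2\exp\Bigl(\frac1n\sum_{j\in J}\ell_j\Bigr)\le C\exp\Bigl(\frac{2\rho^2}{\alpha b}\mathcal E\Bigr),
\]
and $\|\tilde z_j\|^2>\ell_jV$ for all $j\in J\setminus J'$.

Let $\mathcal K$ consist of the $W\in\mathcal K_0$ that vanish on $J\setminus J'$. It contains the indicator of the complement of $J$. For $W\in\mathcal K$ we have $\lambda^+(M(W))\le V$, because $M_X\preceq2I$. So \eqref{eq:kept} and part 1 of Lemma \ref{lem:basic} show that $\mathcal A(\theta(W))\subseteq\mathcal K$. Parts 4 and 2 of that lemma give a root with $a\|\mu\|^2\le\lambda^+(\Sigma)\le V/b$. Finally, every root has $\Sigma\succeq aI$.
\end{proof}

All the lower bounds use the following configuration. Here $e_1,e_2$ are the first two coordinate vectors, and we relabel the sample so that $J=\{1,\dots,m\}$.

\begin{lemma}[Outliers on a parabola]\label{lem:par}
Let $h\ge1$, $0<t_1<\dots<t_m$ and $0<\omega\le t_m^{-2}$. Let the outliers be
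\[
y_j=t_je_1+(h-\omega t_j^2)e_2,
\]
and suppose that every other observation $x$ satisfies $e_2^\top x<h-\omega(e_1^\top x)^2$. Then $d_j=1/n$ for $j\le m$. Let $\theta$ be a root with weights $W$, and put
\[
s=(e_1^\top\Sigma^{-1}e_1)^{-1/2},\qquad u=s\Sigma^{-1}e_1,\qquad v_j=t_j/s,\qquad r_j=r_\theta(y_j).
\]
Then $\lambda^-(\Sigma)\le s^2\le\lambda^+(\Sigma)$, and for any $A\ge\max_jr_\theta(y_j-t_je_1)$,
\begin{gather}
|r_j-v_j|\le A,\qquad |u^\top(y_j-\mu)-v_j|\le A, \label{eq:approx}\\
\frac1n\sum_{j=1}^mW_j\{u^\top(y_j-\mu)\}^2\le1 . \label{eq:budget}
\end{gather}
For large $n$, $W_j\ge c$ if $r_j\le L-2$, and $W_j\ge1-1/L$ if $\sqrt L\le r_j\le L-2$.
\end{lemma}

\begin{proof}
By strict concavity, the closed half-space above the tangent to the parabola at $y_j$ contains no other observation. Hence $d_j=1/n$. The bounds on $s^2$ are immediate. We have $u^\top\Sigma u=1$ and $u^\top e_1=\|\Sigma^{-1/2}e_1\|=1/s$, so \eqref{eq:approx} follows from the triangle and Cauchy--Schwarz inequalities. Multiplying the scatter equation by $u$ on both sides and using $N\le n$ gives \eqref{eq:budget}.

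If $r_j\le L-2$, then $\psi(r_j)\ge\varphi(L-1)$. Since $e^{-\alpha L^2/2}=1/n$, we get $\tau_j\le Ce^{-\alpha L}\le\xi-1$, so $W_j=w(\tau_j)\ge c$. If also $r_j\ge\sqrt L$, then $\tau_j\ge-\psi(\sqrt L)^{1-\alpha}$. Thus $|\tau_j|$ is exponentially small in $L$, and \ref{ass:w} gives $W_j\ge1-1/L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bounds follow from Theorem \ref{thm:upper} and $d_j\ge1/n$. For the lower bounds we may assume that $\Gamma=\eps L^2$ exceeds a large constant. Otherwise they follow from $B_n\ge a$ and $B_n^{\rm loc}\ge0$ by enlarging $C$.

\medskip\noindent\textbf{Lower bound for the scatter.} Set
\[
h=\sqrt{2/\eps},\qquad A=2h/\sqrt a,\qquad\gamma=L^2-25AL,\qquad q=\sqrt{1+\gamma/n},\qquad t_j=hq^j .
\]
Then $A\ge2$ and $A/L=2\sqrt{2/(a\Gamma)}\le1/50$, so $\gamma\ge L^2/2$. Also $q^2\le2$ for large $n$. Since $M_X\preceq2I$, at most $2n/h^2=m$ observations have $e_2^\top X_i\ge h$. Replace $m$ observations, including these, by the points $y_j$ of Lemma \ref{lem:par}. Its hypotheses hold if $\omega$ is small enough.

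Let $\theta$ be any root. By \eqref{eq:r}, our $A$ is admissible in \eqref{eq:approx}. We claim that
\begin{equation}\label{eq:claim}
v_m\le L-2A .
\end{equation}
Suppose not. We have $v_0:=h/s\le A$. Let $k$ be the first index with $v_k\ge2\sqrt{AL}$, and $l$ the last index with $v_l\le L-2A$. Then $v_k^2\le8AL$ and $1\le k\le l<m$. For $k\le j\le l$, \eqref{eq:approx} gives $\sqrt L\le r_j\le L-2$, and so
\[
W_j\{u^\top(y_j-\mu)\}^2\ge(1-1/L)(v_j-A)^2\ge v_j^2-3Av_j .
\]
Summing the two geometric progressions, we obtain
\[
\frac1n\sum_{j=k}^lv_j^2=\frac{v_{l+1}^2-v_k^2}{\gamma}\ge\frac{L^2-12AL}{\gamma},
\qquad
\frac1n\sum_{j=k}^lv_j\le\frac{q(q+1)v_l}{\gamma}\le\frac{4L}{\gamma}.
\]
The left side of \eqref{eq:budget} is therefore at least $(L^2-24AL)/\gamma>1$. This contradiction proves \eqref{eq:claim}. Consequently, for large $n$,
\[
\lambda^+(\Sigma)\ge s^2\ge\frac{t_m^2}{L^2}=\frac2\Gamma\Bigl(1+\frac\gamma n\Bigr)^m\ge\frac2\Gamma\,e^{\eps\gamma-1}.
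\]
Since $\eps\gamma=\Gamma-50\sqrt{2\Gamma/a}$, the lower bound in \eqref{eq:main1} follows.

\medskip\noindent\textbf{Lower bound for the location.} By \eqref{eq:claim}, every outlier has $r_j\le L-2$ and hence $W_j\ge c$. As $t_m^2\ge2t_0^2$,
\[
\frac1n\sum_{j=1}^mt_j\ge\frac1{nt_m}\sum_{j=1}^mt_j^2\ge\frac{t_m^2-t_0^2}{\gamma t_m}\ge\frac{t_m}{2L^2}.
\]
Also $n^{-1}\sum_i|e_1^\top X_i|\le\sqrt2$. The location equation now gives
\[
\|\mu\|\ge\overline W\,e_1^\top\mu\ge ct_m/(2L^2)-\sqrt2 .
\]
With $\log t_m\ge(\eps\gamma-1)/2$, this proves the lower bound in \eqref{eq:main2}.

\medskip\noindent\textbf{The last assertion.} For a large $R'$, put
\[
\delta=\E\bigl[\|\tilde X_1\|^2\mathbf 1\{\|X_1\|>R'\}\bigr],\qquad\sigma^2=6\delta(1+R'^2).
\]
Both $\delta$ and $\sigma R'$ tend to zero as $R'\to\infty$. Take $\eps_0\le\delta/(1+R'^2)$ and let $S=\{i\notin J:\|X_i\|\le R'\}$. Let $\mathcal K_1$ consist of the $W\in\mathcal K_0$ that equal one on $S$. By the law of large numbers, with high probability $M(W)\succeq(1-3\delta)I$ on $\mathcal K_1$. In particular, $N/n=\overline W\ge1-3\delta$.

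For $W\in\mathcal K_1$ and $\theta=\theta(W)$, \eqref{eq:schur} gives $1+r_\theta^2(x)\le(1+6\delta)(1+\|x\|^2)$. So $r_\theta(X_i)\le\|X_i\|+\sigma$ for $i\in S$. Use $d_i\le\psi(\|X_i\|)+2\eps_0$ and the bound $\varphi(r)/\psi(r)\le r+1$ for $r\ge0$. For $i\in S$ this yields
\[
\tau_i\le\Bigl(\frac{d_i}{\psi(r_\theta(X_i))}-1\Bigr)_+\le e^{\sigma(R'+2)}\Bigl(1+\frac{2\eps_0}{\psi(R')}\Bigr)-1 .
\]
If $R'$ is chosen large and then $\eps_0$ small, the right side is below $\min\{\eta,\xi-1\}$. Hence $\mathcal A(\theta(W))\subseteq\mathcal K_1$. The proof of Theorem \ref{thm:upper} now applies with $\mathcal K_1$ in place of $\mathcal K_0$ and $1-3\delta$ in place of $b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:add}]
Put $\zeta=(1-\sqrt{\alpha/\beta})/2$ and $\gamma=c\zeta^2L^2/100$. Use Lemma \ref{lem:par} with
\[
h=\sqrt{2\log n}+1,\qquad t_j=(1+\gamma/n)^{j/2},\qquad\omega=\min\{1/n,t_m^{-2}\}.
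\]
With high probability all the $X_i$ lie below the parabola. Let $\theta$ be a root with $\Sigma\succeq\beta I$. We may take $A=h/\sqrt\beta+1/\sqrt a=(1-2\zeta)L+O(1)$. So, for large $n$, $W_j\ge c$ whenever $v_j\le\zeta L$. Since $\|u\|\le1/\sqrt\beta$, we also have $u^\top(y_j-\mu)=v_j+f+O(1)$, where $f=u^\top(he_2-\mu)$ does not depend on $j$.

Suppose that $v_m>\zeta L$. As $v_1=O(1)$, each of the intervals $[\zeta L/5,2\zeta L/5]$ and $[4\zeta L/5,\zeta L]$ contains at least $(2n/\gamma)\log(5/4)-1\ge0.4\,n/\gamma$ of the $v_j$. On one of these intervals, $|v+f|\ge\zeta L/5$ throughout. The left side of \eqref{eq:budget} is then at least $0.4\,c(\zeta L/6)^2/\gamma=10/9$, a contradiction. Hence $\lambda^+(\Sigma)\ge t_m^2/L^2=n^{c\zeta^2\eps/(50\alpha)-o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ell}]
The model depth is $\psi_g(r_\theta(x))$, where $\psi_g$ is positive and decreases to zero. Fix $h\ge1$ with $\Pr(e_2^\top X_1\ge h)<\lim m/n$. With high probability we can replace $m$ observations by the points of Lemma \ref{lem:par}, with distinct $t_j\in[T,T+1]$. For a root in $\Theta_0$, $s$ is bounded away from zero and infinity, and \eqref{eq:approx} holds with an $A$ that depends only on $h$ and $\Theta_0$. Inequality \eqref{eq:budget} becomes
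\[
\frac1n\sum_{j=1}^mW_j\,g^\ast(r_j^2)\{u^\top(y_j-\mu)\}^2\le1 .
\]
Let $0<K'<K_g$ and $\delta>0$. By \eqref{eq:approx}, we can fix $T$ so large that $g^\ast(r_j^2)\{u^\top(y_j-\mu)\}^2\ge K'$ and $\tau_j\ge-\delta$ for all $j\le m$. For this $T$ the $r_j$ are bounded, so $\tau_j\le O(1/n)$. Thus $W_j\ge1-K\delta^2$ for large $n$, and $\eps(1-K\delta^2)K'\le1$. This is false when $\delta$ is small and $K'$ is sufficiently large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mass}]
Let $S$ be a non-empty compact convex set disjoint from $D_t$. Every $x\in S$ lies in a closed half-space of mass less than $t$. After a small shift, it lies in an open half-space $H_x$ with $G(H_x)<t$. The compact convex sets $S\setminus H_x$, $x\in S$, have empty intersection. By Helly's theorem, at most $p+1$ of them already have empty intersection, so $G(S)\le(p+1)t$. By exhaustion, the same bound holds for every open convex set disjoint from $D_t$. This settles the case $D_t=\emptyset$. It also settles the case $p=1$, where the complement of $D_t$ consists of two open half-lines.

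It remains to find a polytope $P$ with
\[
D_t\subseteq P\subseteq D_t+\kappa(D_t-D_t)
\]
that is the intersection of at most $C_p'\kappa^{-(p-1)/2}$ closed half-spaces. Indeed, their complements cover $\{d_\kappa<t\}$, and each has mass at most $(p+1)t$.

Let $k$ be the dimension of $D_t$. Its affine hull is the intersection of $2(p-k)$ closed half-spaces, so we may assume $k\ge1$ and work inside this hull. By John's theorem, after an affine map $k^{-1}\mathbb B\subseteq D_t\subseteq\mathbb B$, where $\mathbb B$ is the unit ball. A theorem of \citet{dudley1974} states that, for $0<\delta\le1$, every convex body $D\subseteq\mathbb B\subset\mathbb R^k$ satisfies $D\subseteq P\subseteq D+\delta\mathbb B$ for a polytope $P$ with at most $C_k\delta^{-(k-1)/2}$ facets. Take $\delta=\kappa/k$ and note that $\delta\mathbb B\subseteq\kappa(D_t-D_t)$.

For sharpness, let $p\ge2$ and let $G$ be uniform on the unit sphere. The regions $D_t$ are balls. So every point of the sphere has inflated depth $G\{x:e_1^\top x\ge1/(1+2\kappa)\}$, which is of order $\kappa^{(p-1)/2}$.
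\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Fix $\nu\in(1,2]$ and $\beta$ with $\nu\alpha<\beta<1$. Let $U=\{\theta:\|\theta-\theta_0\|\le\delta\}$. If $\delta$ is small, every $\theta\in U$ satisfies \eqref{eq:r} and
\[
d_\kappa(x;F_\theta)^{-\nu\alpha}\le\varphi(r_\theta(x)+1)^{-\nu\alpha}\le Ce^{\beta\|x\|^2/2}.
\]
By the law of large numbers, with high probability
\begin{equation}\label{eq:expmom}
\frac1n\sum_{i=1}^n\|\tilde X_i\|^2e^{\beta\|X_i\|^2/2}\le C .
\end{equation}
For $\theta\in U$ and $W\in\mathcal A(\theta)$,
\[
\|M(W)-M_X\|\le\frac1n\sum_{j\in J}W_j\|\tilde z_j\|^2+\frac1n\sum_{j\in J}\|\tilde X_j\|^2+\frac1n\sum_{i\notin J}(1-W_i)\|\tilde X_i\|^2 .
\]
The first term is at most $C(\eps+\mathcal E)$ by part 3 of Lemma \ref{lem:basic}. Jensen's inequality and \eqref{eq:expmom} give $m^{-1}\sum_{j\in J}\beta\|X_j\|^2/2\le\log(C/\eps)$, so the second term is at most $C\eps\log(e/\eps)$.

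For the third term, note that $1-W_i\le C|\tau_i|^\nu$. This follows from \ref{ass:w} if $|\tau_i|\le\min\{1,\xi-1\}$, and is trivial otherwise. By Pinsker's inequality, $F_\theta$ and $F_{\theta_0}$ are within $C\|\theta-\theta_0\|$ in total variation. So \eqref{eq:lip} and Lemma \ref{lem:clean} give
\[
|d_i-d_\kappa(z_i;F_\theta)|\le\eps+\delta_n+C\|\theta-\theta_0\| .
\]
By \eqref{eq:expmom}, the third term is at most $C(\eps+\delta_n+\|\theta-\theta_0\|)^\nu$. Altogether,
\begin{equation}\label{eq:contract}
\|M(W)-M_X\|\le C_1\bigl(\Delta+\delta_n^\nu+\|\theta-\theta_0\|^\nu\bigr),
\end{equation}
and the same $C_1$ is valid for all smaller $\delta$.

The map $M(W)\mapsto\theta(W)$ sends $I$ to $\theta_0$ and $M_X$ to $\widehat\theta_{\rm ML}$. It has a Lipschitz constant $C_2\ge1$ on $\{\|M-I\|\le1/2\}$. Decrease $\delta\le1/2$ until $C_1C_2\delta^{\nu-1}\le1/2$, and set
\[
\Delta_0=\frac{\delta}{4C_1C_2},\qquad\mathcal K=\{W\in[0,1]^n:\|M(W)-I\|\le\delta/C_2\}.
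\]
For large $n$, \eqref{eq:contract} shows that $\mathcal A(\theta)\subseteq\mathcal K$ for all $\theta\in U$. In particular, $\mathcal K$ is non-empty. Since $\theta(W)\in U$ for $W\in\mathcal K$, part 4 of Lemma \ref{lem:basic} gives a root in $U$.

Now let $\theta\in U$ be any root. Its weights lie in $\mathcal K$, so \eqref{eq:contract} yields
\[
\|\theta-\widehat\theta_{\rm ML}\|\le C_1C_2\bigl(\Delta+\delta_n^\nu+\|\theta-\theta_0\|^\nu\bigr).
\]
The last term contributes at most $\|\theta-\theta_0\|/2$, and $\|\widehat\theta_{\rm ML}-\theta_0\|\le C_2\delta_n$. Hence $\|\theta-\theta_0\|\le C(\Delta+\delta_n)$. Substituting this into the last display completes the proof.
\end{proof}

\end{document}
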